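# Approximately Minimal Sufficient Quantizers for Reconstruction and Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many bits of an observation must be kept in order to predict a label with $k$ values, when the loss function is unknown at the time of encoding. For every source and every $\varepsilon>0$, we use entropic optimal transport to construct a quantizer $T$ and a loss $\ell^*$. The quantizer raises the Bayes risk of every $[0,1]$-valued loss by at most $\varepsilon$. Any quantizer that achieves this for the single loss $\ell^*$ already determines $T$ up to $O(k\log k)$ bits. Consequently, at any reconstruction distortion and any excess risk, serving all prediction tasks costs only $O(k\log k)$ more bits than serving the task $\ell^*$. Without a reconstruction constraint, the required rate is an explicit mutual information, to the same accuracy. We show that an overhead of order $k$ is unavoidable, and that such a quantizer can be learned from unlabeled samples.**

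## I. Introduction

Rate-distortion theory tells us how much to keep of a source once a fidelity criterion has been chosen. When the compressed data are used for prediction, the criterion is often chosen later, and by someone else. Raginsky [1] studied variable-rate quantizers that serve both reconstruction and prediction, and bounded the cost of learning one for a given loss. As the main obstacle to a general theory, he named the lack of a universal measure of the information relevant to prediction.

If no increase in risk is tolerated, classical statistics supplies the answer. The posterior distribution of the label is a minimal sufficient statistic [2]: it serves every loss, and it is a function of every other statistic that does. However, it typically has infinite entropy. At a positive tolerance, sufficiency has a standard relaxation due to Le Cam [3], but minimality has no evident one. Two approximately sufficient quantizers may have no nontrivial function in common, and different losses generally rank quantizers differently [4].

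In this paper, we show that approximately minimal sufficient statistics exist for every source, provided minimality is measured by conditional entropy. The slack in our main result (Theorem 1) depends only on the number of labels. It does not grow with the rate, the dimension of the observation, or the accuracy demanded. We deduce that joint quantizer design for all losses reduces to design for one explicit loss (Corollary 1), and we give a finite-sample version (Theorem 2). Two examples show that the information bottleneck [5] cannot replace this loss, and that the slack is optimal up to a factor $\log k$.

Among earlier results, Györfi, Linder and Walk [6] bound the excess risk of all bounded losses by the square root of the lost mutual information. Van Rooyen and Williamson [7] characterize features that suit every label distribution, and Dubois et al. [8] treat tasks that share an invariance. Hayashi and Tan [9] find the asymptotic size of approximately sufficient statistics for i.i.d. parametric models. For Gaussian sources, Stiles and Wornell [10] compare surrogate and multitask objectives, while Harbuzova, Ordentlich and Polyanskiy [11] bound the cost of a universal codebook when the encoder knows the metric. We know of no earlier result that, for arbitrary sources, matches the excess risk of task-specific quantizers at a bounded cost in rate.

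Our proofs borrow three ideas. The link between entropic transport and rate-distortion theory appears in [12]. The integration by parts in Lemma 4 is in the spirit of [13], [14]. The counting in Lemma 2 is modeled on arguments with Macbeath regions [15].

## II. Preliminaries

All spaces are standard Borel and all maps are taken to be measurable. Entropies are in nats and code lengths are in bits. The letter $C$ denotes absolute constants, which may differ between occurrences.

### A. Quantization

A variable-rate quantizer $q=(\varphi,\psi)$ consists of an encoder $\varphi$, which maps $\mathsf X$ into a set of binary strings obeying Kraft's inequality, and a decoder $\psi$. For an arbitrary distortion function $d\ge0$, its distortion and rate are
$$D(q)\triangleq\mathbb E\,d\big(X,\psi(\varphi(X))\big),\qquad R(q)\triangleq\mathbb E\operatorname{len}(\varphi(X)).$$
A *statistic* is a function of $X$ with countable range, such as $\varphi(X)$.

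### B. Prediction

The label $Y$ takes values in $\{1,\dots,k\}$, $k\ge2$. Its conditional distribution given $X=x$ is a point $\eta(x)$ of the simplex $\Delta\subset\mathbb R^k$. A *loss* is a function $\ell:\{1,\dots,k\}\times\mathsf U\to[0,1]$, where the action space $\mathsf U$ is arbitrary. For $\theta\in\Delta$, put
$$\widetilde\ell(\theta,u)\triangleq\sum_y\theta_y\ell(y,u),\qquad r_\ell(\theta,u)\triangleq\widetilde\ell(\theta,u)-\inf_{u'}\widetilde\ell(\theta,u').$$
The regret $r_\ell$ is nonnegative and satisfies
$$|r_\ell(\theta,u)-r_\ell(\theta',u)|\le\|\theta-\theta'\|_1.\tag{1}$$
Replacing $X$ by a statistic $W$ raises the Bayes risk by
$$\mathcal E_\ell(W)\triangleq\inf_f\mathbb E\,r_\ell\big(\eta(X),f(W)\big).$$
Allowing randomized predictors $f$ does not change this infimum. We call $W$ *$\varepsilon$-sufficient* if $\mathcal E_\ell(W)\le\varepsilon$ for every loss.

## III. Problem formulation

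An encoder describes $X$ once. From that description, one user reconstructs $X$, and others take actions, each according to their own loss. Unlike [1], we let predictors read the binary description itself, and losses depend only on the label and the action.

Let $R_\ell(D,\varepsilon)$ be the infimum of $R(q)$ over quantizers with $D(q)\le D$ and $\mathcal E_\ell(\varphi(X))\le\varepsilon$. Let $R_{\rm all}(D,\varepsilon)$ be the same infimum when $\varphi(X)$ must be $\varepsilon$-sufficient. Clearly,
$$\sup_\ell R_\ell(D,\varepsilon)\le R_{\rm all}(D,\varepsilon).\tag{2}$$
On the left the encoder may be tailored to the loss, and on the right it may not. We want to bound the gap in (2) and to identify a hardest loss. We ask the same about the Lagrangian
$$\mathcal L(q,\ell)\triangleq D(q)+\lambda R(q)+\mu\,\mathcal E_\ell(\varphi(X)),\qquad\lambda,\mu>0,$$
which is the criterion of [1] with the Bayes risk subtracted.

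## IV. Quantizer design by optimal transport

Fix $\varepsilon>0$, put $b\triangleq100k/\varepsilon$, and let $\nu$ be the uniform distribution on the cube $\mathsf V\triangleq[0,b]^k$. Consider the problem
$$\min\Big\{I(X;V)+\mathbb E\langle V,\eta(X)\rangle:\ V\sim\nu\Big\}.\tag{3}$$
We denote by $I_\varepsilon$ the mutual information $I(X;V)$ of the minimizer.

This is an entropic transport problem with bounded cost. It has a unique solution, whose density relative to the product of the marginals is $\exp\{g(v)-F(\eta(x))-\langle v,\eta(x)\rangle\}$ for some bounded functions $g,F$ [16]. Redefining these functions on null sets by the marginal equations, we obtain $\nu$-densities
$$p_\theta(v)\triangleq\exp\{g(v)-\langle v,\theta\rangle-F(\theta)\},\qquad\theta\in\Delta,$$
such that
$$\mathbb E\,p_{\eta(X)}(v)=1\quad\text{for every }v\in\mathsf V.\tag{4}$$
Thus $g(v)=-\ln\mathbb E\exp\{-\langle v,\eta(X)\rangle-F(\eta(X))\}$ is smooth and concave, and $\nabla g(v)\in\Delta$. We normalize $g(0)=0$, so that $0\le g\le b$ on $\mathsf V$.

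*The loss.* Take $\mathsf V$ as the action space and define
$$\ell^*(y,v)\triangleq\frac12+\frac{v_y-g(v)}{2b}\in[0,1].$$
Its regret is proportional to the convex function
$$\Psi_\theta(v)\triangleq\ln\frac{\max p_\theta}{p_\theta(v)}=2b\,r_{\ell^*}(\theta,v),\tag{5}$$
which we set to $+\infty$ outside $\mathsf V$.

*The quantizer.* The set $\{\Psi_\theta\le1\}$ is a convex body. By John's theorem [17], there are a point $z_\theta$ and a Euclidean norm $|\cdot|_\theta$ with
$$\{v:|v-z_\theta|_\theta\le1\}\subseteq\{\Psi_\theta\le1\}\subseteq\{v:|v-z_\theta|_\theta\le k\}.\tag{6}$$
Let $\|\cdot\|_\theta$ be the dual norm, put $\kappa\triangleq1/(30k^2)$, and let
$$B(\theta)\triangleq\{\theta'\in\Delta:\|\theta'-\theta\|_\theta\le\kappa\}.$$
We cover $\Delta$ greedily by ellipsoids $B_s=B(\theta_s)$, $s=1,2,\dots$. Each center $\theta_s$ is an uncovered point. Among such points, it is chosen so that the newly covered probability, under the law of $\eta(X)$, is at least half of its supremum. Since $\|\cdot\|_\theta\le b\sqrt k\,\|\cdot\|_2$, the centers are uniformly separated and the process terminates. Set
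$$T\triangleq\min\{s:\eta(X)\in B_s\},\qquad\pi_s\triangleq\mathbb P(T=s).$$
The greedy rule gives $\pi_t\le2\pi_s$ for $s\le t$, and hence
$$\pi_t\le2/t.\tag{7}$$
The construction depends only on $\varepsilon$ and the law of $\eta(X)$.

## V. The main results and some examples

**Theorem 1.** *For every distribution of $(X,Y)$ and every $\varepsilon>0$:*

*(a) The statistic $T$ is $\varepsilon$-sufficient.*

*(b) Every statistic $W$ satisfies*
$$H(T\mid W)\le Ck\ln k+\frac{400k}{\varepsilon}\,\mathcal E_{\ell^*}(W).$$

*(c) $|H(T)-I_\varepsilon|\le Ck\ln k$.*

In particular, $T$ can be recovered from any other $\varepsilon$-sufficient statistic with $O(k\log k)$ further bits on average.

**Corollary 1.** *For every source, every distortion function $d$, and all $D\ge0$, $\varepsilon>0$,*
$$R_{\ell^*}(D,\varepsilon)\le\sup_\ell R_\ell(D,\varepsilon)\le R_{\rm all}(D,\varepsilon)\le R_{\ell^*}(D,\varepsilon)+Ck\ln k.\tag{8}$$
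*If $d\equiv0$, all these rates are within $Ck\ln k$ of $I_\varepsilon/\ln2$. Moreover, if $\ell^*$ is constructed with $\varepsilon=400k\lambda/(\mu\ln2)$, then*
$$\inf_q\sup_\ell\mathcal L(q,\ell)\le\inf_q\mathcal L(q,\ell^*)+C\lambda k\ln k.\tag{9}$$

*Proof:* Given $q$, replace its strings by a prefix code with the same lengths. Append a Shannon codeword for $T$ given $\varphi(X)$, and keep the reconstruction unchanged. The new description is $\varepsilon$-sufficient, and the rate grows by at most $H(T\mid\varphi(X))/\ln2+1$. Part (b) now gives (8) and (9).

If $d\equiv0$, coding $T$ alone gives $R_{\rm all}\le H(T)/\ln2+1$. Conversely, every quantizer has $R(q)\ln2\ge H(T)-H(T\mid\varphi(X))$. Apply (b) and (c). ∎

As in [1], knowledge of the discriminative model $\eta$ allows design from unlabeled data.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$, and suppose that some $\varepsilon$-sufficient statistic takes at most $M$ values. Given $\eta,\varepsilon,M$ and at least*
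$$M\ln(2M/\delta)\,\big(4+\ln(1/\varepsilon)\big)^{Ck\ln k}\tag{10}$$
*independent copies of $X$, one can construct a statistic $\widehat T$ and a loss $\widehat\ell$ with the following property. With probability at least $1-\delta$, $\widehat T$ is $\varepsilon$-sufficient and every statistic $W$ satisfies*
$$H(\widehat T\mid W)\le Ck\ln k+\frac{Ck}{\varepsilon}\,\mathcal E_{\widehat\ell}(W).$$

**Remark 1.** For fixed $k$, the sample size is linear in $M$ up to logarithms, with no polynomial factor in $1/\varepsilon$. By (1), one may always take $M\le(1+k/\varepsilon)^k$. We make no claim about computational efficiency.

**Remark 2.** Suppose that the design uses an estimate $\widehat\eta$ with $\mathbb E\|\widehat\eta(X)-\eta(X)\|_1\le\varepsilon$. By (1), every excess risk changes by at most $\varepsilon$. Hence Theorem 1(a) holds with $2\varepsilon$, and Theorem 1(b) holds with a larger $C$.

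The theorems are proved in Sections VI and VII. We first give two examples.

### A. Binary labels and the information bottleneck

The logarithmic loss cannot play the role of $\ell^*$. Let $\varepsilon<1$ and $\sigma=\sqrt\varepsilon/2$. Let $X$ be uniform on $[-1,1]$, and let $Y\in\{-1,1\}$ have $\mathbb E[Y\mid X]=2\sigma X$. Then $I(X;Y)\le4\sigma^2/3<\varepsilon$, so the empty description loses less than $\varepsilon$ of the mutual information.

On the other hand, the loss $\ell(y,u)=(1-uy+\sigma u^2)/3$, $u\in[-1,1]$, has regret $\sigma(u-x)^2/3$ at $x$. An $\varepsilon$-sufficient statistic therefore determines $X$ with mean squared error at most $6\sqrt\varepsilon$. By the Shannon lower bound [18], its entropy is at least $\frac14\ln(1/\varepsilon)-C$. The bottleneck thus underestimates the required rate by an unbounded amount, even for $k=2$.

### B. Predicting a random coordinate

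Let $k=2m$ and $d\equiv0$. Let $X$ be uniform on $\{-1,1\}^m$, and let $Y=(J,X_J)$ for an independent uniform index $J$. We claim that, for large $m$,
$$R_{\rm all}(0,1/4)\ge\sup_\ell R_\ell(0,1/4)+k/12.\tag{11}$$
The mechanism resembles the role of common randomness in output-constrained coding [19].

By the rate-distortion theorem [18], there is a code $\widehat x(\cdot)$ with at most $0.19m$ bits and normalized Hamming distortion at most $1/4$. Let $S$ be an independent uniform sign vector and put $X'=S\,\widehat x(SX)$, with coordinatewise products. The error pattern $XX'$ is a function of $SX$, so it is independent of $X$, and $X'$ is uniform. Hence $(X',(J,X'_J))$ has the law of $(X,Y)$, and $X'_J\ne X_J$ with probability at most $1/4$. Applying any predictor to $X'$ in place of $X$ therefore raises its risk by at most $1/4$. Fixing the best $S$ for each loss gives $R_\ell(0,1/4)\le0.19m$.

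Now let $W$ be $1/4$-sufficient. Put $P_w=\mathbb P(W=w)$, $c_w=\mathbb E[X\mid W=w]$ and $t_w=2\ln(m/P_w)$. By Jensen's inequality,
$$P_we^{\|c_w\|_2^2}\le\mathbb Ee^{\langle c_w,X\rangle}\le e^{\|c_w\|_2^2/2}.$$
Thus $\|c_w\|_2^2\le t_w$, and Markov's inequality gives $\mathbb P(\langle c_w,X\rangle>t_w)\le e^{-t_w/2}=P_w/m$.

Take as actions the sign vectors $u$ with $\langle c_w,u\rangle\le t_w$ for all $w$, and let the loss be $\mathbf 1\{u_J\ne X_J\}$. The Bayes risk is at most $1/m$, because $X$ is itself an action with probability at least $1-1/m$. A predictor based on $W$ has risk at least
$$\frac12-\frac{\mathbb Et_W}{2m}=\frac12-\frac{H(W)+\ln m}{m}.$$
Hence $H(W)\ge m/4-\ln m-1$, which exceeds $0.36m$ bits for large $m$. This proves (11). We do not know whether the factor $\ln k$ in (8) is needed.

## VI. The proof of Theorem 1

We abbreviate $p_{\theta_s}$ to $p_s$, and similarly for the other objects. Put
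$$\beta_s\triangleq\max p_s,\qquad\rho\triangleq3k\kappa=\frac1{10k}.$$
We write $\mathbb E_\theta$ for expectation with $V\sim p_\theta\,\mathrm d\nu$. The first lemma shows that $p_\theta$ varies little over one ellipsoid.

**Lemma 1.** *For every $\theta\in\Delta$,*
$$|v-z_\theta|_\theta\le3k\big(1+\Psi_\theta(v)\big)\quad\text{and}\quad\mathbb E_\theta\Psi_\theta(V)\le2k.\tag{12}$$
*If $\theta\in B_s$, then on $\mathsf V$*
$$\beta_se^{-(1+\rho)\Psi_s-0.3}\le p_\theta\le\beta_se^{-(1-\rho)\Psi_s+0.3}.\tag{13}$$

*Proof:* Let $\Psi_\theta(v_0)=0$, let $v\in\mathsf V$, and put $t=\max\{1,\Psi_\theta(v)\}$. By convexity, both $v_0$ and $v_0+(v-v_0)/t$ lie in $\{\Psi_\theta\le1\}$. So (6) gives $|v-z_\theta|_\theta\le k+2kt$, which proves the first claim.

Next, $\Psi_\theta((v+v_0)/2)\le\Psi_\theta(v)/2$. A change of variables gives $\int e^{-\Psi_\theta/2}\,\mathrm dv\le2^k\int e^{-\Psi_\theta}\,\mathrm dv$, that is, $\mathbb E_\theta e^{\Psi_\theta/2}\le2^k$. Jensen's inequality yields $\mathbb E_\theta\Psi_\theta\le2k$ and $\mathbb E_\theta e^{\rho\Psi_\theta}\le e^{2k\rho}$.

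For $\theta\in B_s$, let $\chi(v)=\langle v-z_s,\theta_s-\theta\rangle$. Then $p_\theta/p_s=e^\chi/\mathbb E_se^\chi$, and $|\chi|\le\rho(1+\Psi_s)$ by the first claim. The two moment bounds give $|\ln\mathbb E_se^\chi|\le\rho(1+2k)$. Hence
$$|\ln(p_\theta/p_s)|\le\rho\Psi_s+\rho(2+2k)\le\rho\Psi_s+0.3.$$
Since $p_s=\beta_se^{-\Psi_s}$, this is (13). ∎

Define $h_s\triangleq\beta_se^{-(1+\rho)\Psi_s}$. Inserting the lower bound of (13) into (4), we obtain
$$\sum_s\pi_sh_s(v)\le2\quad\text{for every }v\in\mathsf V.\tag{14}$$
Both sufficiency and minimality will follow from (14). For minimality we also need an inequality of Kraft type.

**Lemma 2.** $\sum_s1/\beta_s\le k^{Ck}$.

*Proof:* Put $L=60k^2$. We first find sets $G_s\subseteq\mathsf V$ of $p_s$-probability at least $1/2$ such that every $v\in G_s$ satisfies
$$|\Psi_s(v+\xi)-\Psi_s(v)|\le1/2\quad\text{if }|\xi|_s\le1/L,\tag{15}$$
$$\Psi_s(v+\xi)-\Psi_s(v)\ge1\quad\text{if }|\xi|_s\ge L.\tag{16}$$
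Let $v^+=z_s+(v-z_s)/(1-1/L)$. Since $v+\xi=(1-1/L)v^++(z_s+L\xi)/L$, convexity and (6) give
$$\Psi_s(v+\xi)\le\Psi_s(v^+)+1/L\quad\text{if }|\xi|_s\le1/L.\tag{17}$$
Thus $Z(v)\triangleq\exp\{\Psi_s(v)-\Psi_s(v^+)\}$ is at most $e^{1/L}$ on $\mathsf V$. A change of variables shows that $\mathbb E_sZ=(1-1/L)^k$. Markov's inequality for $e^{1/L}-Z$ bounds the probability of $\{Z<e^{-1/4}\}$ by $5(k+2)/L\le1/4$. By (12), the event $\{\Psi_s>8k\}$ also has probability at most $1/4$. We take
$$G_s=\{Z\ge e^{-1/4},\ \Psi_s\le8k\}.$$
On this set, (17) gives the upper bound in (15). The lower bound follows from $\Psi_s(v+\xi)\ge2\Psi_s(v)-\Psi_s(v-\xi)$. Also, (12) implies $|\xi|_s\le3k(2+\Psi_s(v)+\Psi_s(v+\xi))$. So $|\xi|_s\ge L$ forces $\Psi_s(v+\xi)\ge12k-2\ge8k+1$, which proves (16).

We next bound the overlap of these sets. Let $v\in G_s\cap G_t$. On $\mathsf V$, the function $\Psi_s-\Psi_t$ is affine with gradient $\theta_s-\theta_t$. If $|\xi|_s\le1/L$, then $v\pm\xi\in\mathsf V$ by (15), and
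$$\Psi_t(v+\xi)+\Psi_t(v-\xi)-2\Psi_t(v)=\Psi_s(v+\xi)+\Psi_s(v-\xi)-2\Psi_s(v)\le1.$$
By (16), this forces $|\xi|_t<L$. By symmetry, the norms $|\cdot|_s$ and $|\cdot|_t$ agree within a factor $L^2$, and so do their duals.

If $|\xi|_s\le L^{-3}$, then (15) applies to both indices and gives $|\langle\xi,\theta_s-\theta_t\rangle|\le1$. Hence $\|\theta_s-\theta_t\|_s\le L^3$.

Now fix $v$ and one index $s$ with $v\in G_s$. By construction, $\|\theta_{t'}-\theta_t\|_t>\kappa$ whenever $t<t'$. In the norm $\|\cdot\|_s$, the centers $\theta_t$ with $v\in G_t$ are therefore $\kappa/L^2$-separated and lie in a ball of radius $L^3$. Comparing volumes, there are at most $(1+2L^5/\kappa)^k$ of them. Finally, $\nu(G_s)\ge1/(2\beta_s)$, so
$$\sum_s\frac1{\beta_s}\le2\sum_s\nu(G_s)\le2(1+2L^5/\kappa)^k\le k^{Ck}.\qquad∎$$

The next lemma turns any good action for $\ell^*$ into a short code for $T$. For $\pi_s>0$, define
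$$Q(s\mid v)\triangleq\frac{\pi_sh_s(v)}2,\qquad\gamma_s\triangleq\ln\frac2{\pi_s\beta_s}.$$

**Lemma 3.** *We have $\sum_sQ(s\mid v)\le1$, $\gamma_s\ge0$ and $\mathbb Ee^{\gamma_T}\le k^{Ck}$. Moreover, for all $\theta\in B_s$ and $v\in\mathsf V$,*
$$-\ln Q(s\mid v)\le\gamma_s+1+4b\,r_{\ell^*}(\theta,v).\tag{18}$$

*Proof:* The first claim is (14), the second is (14) at a zero of $\Psi_s$, and the third follows from Lemma 2. By (13),
$$|\ln\max p_\theta-\ln\beta_s|\le0.3,\tag{19}$$
and consequently $\Psi_\theta\ge(1-\rho)\Psi_s-0.6$. As $\rho\le1/20$,
$$-\ln Q(s\mid v)=\gamma_s+(1+\rho)\Psi_s(v)\le\gamma_s+1+2\Psi_\theta(v).$$
Now use (5). ∎

The last lemma gives sufficiency in a strong form, which controls the worst point of each ellipsoid.

**Lemma 4.** *For every loss $\ell$ there are random actions $U_s$ such that*
$$\sum_s\pi_s\sup_{\theta\in B_s}\mathbb E\,r_\ell(\theta,U_s)\le\varepsilon.$$

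*Proof:* We first smooth the Bayes rule. Put $\zeta=\varepsilon/20$. Choose a finite set $\mathsf U_0\subseteq\mathsf U$ whose loss vectors are $\zeta/2$-dense among all loss vectors of $\ell$ in the maximum norm. Choose $\tau>0$ with $\tau\ln|\mathsf U_0|\le\zeta/2$. The function
$$\Phi(\theta)\triangleq-\tau\ln\sum_{u\in\mathsf U_0}e^{-\widetilde\ell(\theta,u)/\tau}$$
is smooth and concave on $\mathbb R^k$. Its gradient $a(\theta)\in[0,1]^k$ is the mean loss vector of the random action with weights proportional to $e^{-\widetilde\ell(\theta,u)/\tau}$. For $\theta\in\Delta$, this action has expected regret at most $\zeta$ at $\theta$.

Put $A(v)=a(\nabla g(v))$ and
$$S_\theta(v)\triangleq\big\langle A(v)-a(\theta),\ \theta-\nabla g(v)\big\rangle.$$
Concavity of $\Phi$ gives $S_\theta\ge0$. The random action belonging to $\nabla g(v)$ has expected regret at $\theta$ at most
$$\zeta+\langle A(v)-a(\theta),\theta\rangle=\zeta+S_\theta(v)+\langle A(v)-a(\theta),\nabla g(v)\rangle\le S_\theta(v)+2\zeta.\tag{20}$$

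The Hessians of $\Phi$ and $g$ are both negative semidefinite, so
$$\operatorname{div}A=\operatorname{tr}\big(\nabla^2\Phi(\nabla g)\,\nabla^2g\big)\ge0.$$
Since $A$ takes values in $[0,1]^k$, the divergence theorem gives $\int\operatorname{div}A\,\mathrm d\nu\le k/b$. Let $\omega$ be the sum of the measure $(\operatorname{div}A)\,\mathrm d\nu$ and $b^{-k}$ times the surface measure on $\partial\mathsf V$. Then $\omega$ is nonnegative, has mass at most $3k/b$, and does not depend on $s$ or $\theta$.

For $\theta\in B_s$, define the tempered function $\bar p_\theta\triangleq\beta_s(p_\theta/\beta_s)^{1+4\rho}$. We have $(1+4\rho)(1-\rho)\ge1+\rho$ and $(1+4\rho)(1+\rho)\le1+6\rho$. So (13) gives
$$w_s\le\bar p_\theta\le2h_s,\qquad\text{where }w_s\triangleq\tfrac12\,p_se^{-6\rho\Psi_s}.$$
By (12) and Jensen's inequality, $\int w_s\,\mathrm d\nu\ge\frac12e^{-1.2}>1/7$.

Observe that $\nabla\bar p_\theta=(1+4\rho)(\nabla g-\theta)\bar p_\theta$. On each face of the cube, the normal component of $A-a(\theta)$ is at most $1$ in absolute value. Integration by parts therefore yields
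$$\int S_\theta w_s\,\mathrm d\nu\le(1+4\rho)\int S_\theta\bar p_\theta\,\mathrm d\nu=-\int\langle A-a(\theta),\nabla\bar p_\theta\rangle\,\mathrm d\nu\le\int\bar p_\theta\,\mathrm d\omega\le2\int h_s\,\mathrm d\omega.$$

To generate $U_s$, draw $v$ with density proportional to $w_s$ and play the random action belonging to $\nabla g(v)$. By (20),
$$\sup_{\theta\in B_s}\mathbb E\,r_\ell(\theta,U_s)\le14\int h_s\,\mathrm d\omega+2\zeta.$$
Averaging with weights $\pi_s$ and using (14), we obtain the bound $84k/b+2\zeta\le\varepsilon$. ∎

We can now finish the proof. Part (a) follows from Lemma 4, because $\eta(X)\in B_T$.

For part (b), let $f$ be any predictor for $\ell^*$ based on $W$. Since $Q(\cdot\mid f(W))$ is a subprobability, (18) gives
$$H(T\mid W)\le-\mathbb E\ln Q(T\mid f(W))\le\mathbb E\gamma_T+1+4b\,\mathbb E\,r_{\ell^*}\big(\eta(X),f(W)\big).\tag{21}$$
Here $\mathbb E\gamma_T\le\ln\mathbb Ee^{\gamma_T}\le Ck\ln k$ and $4b=400k/\varepsilon$. Taking the infimum over $f$ proves (b).

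For part (c), write
$$H(T)=\mathbb E\ln\beta_T+\mathbb E\gamma_T-\ln2,\qquad I_\varepsilon=\mathbb E\ln\max p_{\eta(X)}-\mathbb E\Psi_{\eta(X)}(V).$$
The leading terms differ by at most $0.3$, by (19). The others are bounded by Lemma 3 and (12). This proves the theorem.

## VII. The proof of Theorem 2

Lemmas 3 and 4 hold at every point of each ellipsoid. Their guarantees therefore carry over to any source whose cell probabilities are at most a constant multiple of the $\pi_s$, and these probabilities need only be estimated roughly.

Throughout this section, the construction of Section IV uses the tolerance $\varepsilon_0=\varepsilon/9$. We put $\alpha=1/(4+\ln(1/\varepsilon))$.

**Lemma 5.** *We have $\mathbb P(T>N)\le\alpha$ for $N=\lceil M\alpha^{-Ck\ln k}\rceil$.*

*Proof:* Suppose that $\mathbb P(T>N)>\alpha$, and let $\mathbb P'$ be the conditional law given this event. All entropies in this proof are computed under $\mathbb P'$. By (7), $H(T)\ge\ln(\alpha N/2)$.

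Regrets are nonnegative, so the $M$-valued statistic of the hypothesis is $(9\varepsilon_0/\alpha)$-sufficient under $\mathbb P'$. For $0\le j\le J=\lceil\log_2(9/\alpha)\rceil$, let $T_j$ be the statistic of Theorem 1 for $\mathbb P'$ and the tolerance $2^j\varepsilon_0$. That theorem gives $H(T_J)\le\ln M+Ck\ln k$ and $H(T_j\mid T_{j+1})\le Ck\ln k$.

Inequality (21) remains valid under $\mathbb P'$, because (18) is pointwise. Moreover, $\mathbb E'\gamma_T\le\ln(\mathbb Ee^{\gamma_T}/\alpha)$. Since $T_0$ is $\varepsilon_0$-sufficient under $\mathbb P'$, we get $H(T\mid T_0)\le Ck\ln k+\ln(1/\alpha)$. By the chain rule,
$$\ln(\alpha N/2)\le\ln M+Ck\ln k\cdot\ln(1/\alpha).$$
This is false when the constant in the definition of $N$ is large enough. ∎

Split the sample into two halves of size $n$. Let $P$ be the law of $\eta(X)$, and let $P_1,P_2$ be its empirical versions from the two halves.

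*Fitting.* A list of at most $N$ ellipsoids partitions $\Delta$ according to the first ellipsoid containing a point, with one further cell for the remainder. Ellipsoids have VC dimension at most $(k+1)^2$. The class of unions of cells of such partitions therefore has shatter coefficient at most $\Sigma=2^{N+1}(n+1)^{N(k+1)^2}$. By the Vapnik–Chervonenkis inequality [20, Theorem 12.5], except with probability $8\Sigma e^{-n\alpha^2/128}$, all these partitions satisfy
$$\sum_{\text{cells }E}|P_1(E)-P(E)|\le\alpha.\tag{22}$$
Under (10), the exceptional probability is at most $\delta/2$.

Choose any law $\widetilde P$ on $\Delta$ whose own quantizer $\widetilde T$ has two properties:

1. $\widetilde P(\widetilde T>N)\le\alpha$.
2. On the partition defined by $\min\{\widetilde T,N+1\}$, the $L^1$ distance between $\widetilde P$ and $P_1$ is at most $\alpha$.

When (22) holds, such a law exists, because $P$ qualifies by Lemma 5. On this partition, $\widetilde P$ is then within $2\alpha$ of $P$. Let $\widetilde\pi_s,\widetilde\gamma_s,\widetilde Q$ be the objects constructed from $\widetilde P$, and let $\widehat\ell$ be its loss. Write $P(s)=P(\widetilde T=s)$.

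*Validation.* Accept an index $s\le N$ if $\widetilde\pi_s\ge\alpha/N$ and $P_2(\widetilde T=s)\le4\widetilde\pi_s$. By the multiplicative Chernoff bounds, the following statements hold except with probability $Ne^{-2n\alpha/(3N)}\le\delta/2$:

- Every accepted $s$ has $P(s)\le8\widetilde\pi_s$.
- Every $s\le N$ with $\widetilde\pi_s\ge\alpha/N$ and $P(s)\le2\widetilde\pi_s$ is accepted.

The remainder and the cells with $\widetilde\pi_s<\alpha/N$ have total $\widetilde P$-probability at most $2\alpha$. Every other rejected cell has $P(s)\le2|P(s)-\widetilde\pi_s|$. So the region outside the accepted cells has $P$-probability at most $6\alpha$.

*The output.* Let $\widehat T=\widetilde T$ on the accepted cells. Elsewhere, let $\widehat T$ record the cube of side $\varepsilon_0/k$ in a fixed grid that contains $\eta(X)$. There are at most $(1+k/\varepsilon_0)^k$ such cubes.

For any loss, Lemma 4 applied to $\widetilde P$ shows that the accepted cells contribute at most $8\varepsilon_0$ to the excess risk. By (1), the cubes contribute at most $\varepsilon_0$. Hence $\widehat T$ is $\varepsilon$-sufficient.

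Finally, let $f$ be any predictor for $\widehat\ell$ based on $W$. Assign weight $\widetilde Q(s\mid f(W))/2$ to each accepted index, and spread weight $1/2$ uniformly over the cubes. Arguing as in (21), and using $\widetilde\gamma_s\ge0$, we find
$$H(\widehat T\mid W)\le2+8\sum_s\widetilde\pi_s\widetilde\gamma_s+6\alpha k\ln\Big(1+\frac k{\varepsilon_0}\Big)+\frac{400k}{\varepsilon_0}\,\mathcal E_{\widehat\ell}(W).$$
By Lemma 3 and the choice of $\alpha$, the first three terms total at most $Ck\ln k$. This completes the proof.
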